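# HIGH-ORDER DIRECT METHODS FAIL FOR AN ISOTROPIC ELASTIC ENERGY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the integral $\int L(\nabla u)\,dx$ with affine boundary values, and the direct methods that replace it by a positive quadrature sum of $L$ at discrete gradients. For each $n\ge2$ we construct a single smooth, frame-indifferent, isotropic, strictly quasiconvex stored energy $L$ on $n\times n$ matrices with the following property. For every local linear scheme of order at least two, with quasi-uniform weights and a bounded number of nodes per cell, there are boundary values for which the discrete minimum stays a fixed amount below the true minimum as $h\to0$. The mesh may be unstructured if $n=2$, or if $n=3$ and the order is at least three. Otherwise the nodes are required to lie in columns, as on a regular grid. For schemes that act componentwise and obey given bounds, the energy can be taken arbitrarily $C^1$-close to the neo-Hookean one.

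*Mathematics Subject Classification.* Primary 49M25, 49J45; Secondary 65N30, 74B20.

*Key words and phrases.* Direct methods, quadrature, quasiconvexity, nonlinear elasticity, order barrier.

## 1. Introduction

Let $\Omega=(0,1)^n$. A direct method for the problem

$$\int_\Omega L(\nabla u)\,dx\ \to\ \min, \tag{1}$$

over Lipschitz maps $u:\Omega\to\mathbb R^p$ subject to

$$u(x)=F_0x\quad\text{on }\partial\Omega, \tag{2}$$

replaces the integral by a sum

$$\sum_k\omega_k\,L(A_kZ)\ \to\ \min . \tag{3}$$

Here $Z$ is a vector of unknowns on a mesh of size $h$, the weights $\omega_k$ are positive, and $A_kZ$ approximates the gradient at a node $x_k$.

Levin, Nediak and Ben-Israel [12] study this approach for $n=1$. They write the Lagrangian as a sum of squares and apply the Newton–Raphson method to the resulting least squares problem. Their convergence theorems allow a difference matrix of any order $\nu$, but assume that the discrete equations are uniquely solvable and stable. These assumptions concern the scheme and the Lagrangian together. One would like a scheme of high order that can be trusted whenever the variational problem itself is sound.

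For multiple integrals the natural condition on $L$ is Morrey's *quasiconvexity* [14]:

$$\int_\Omega L(F+\nabla w)\,dx\ \ge\ L(F)\qquad\text{for all }F\text{ and all }w\in W_0^{1,\infty}(\Omega;\mathbb R^p). \tag{4}$$

It is called *strict* if equality, with $L(F)$ finite, forces $w=0$. Then $F_0x$ is the unique solution of (1)–(2). We say that a scheme *fails for $L$ at $F_0$* if the infimum $m_h$ of the discretized problem satisfies

$$\limsup_{h\to0}m_h<L(F_0). \tag{5}$$

If $L$ is bounded below and continuous at $F_0$, then (5) also prevents the discrete gradients of the minimizers from converging to $F_0$, even in measure.

We show that failure occurs already for maps of the plane, and under the physical restrictions of nonlinear elasticity. Let $p=n$ and start from

$$L_0(F)=|F|^2+\Phi(\det F), \tag{6}$$

where $\Phi:\mathbb R\to(-\infty,+\infty]$ is convex, and is finite and smooth on $(0,\infty)$. The neo-Hookean material has $\Phi(\delta)=-n-2\log\delta$ for $\delta>0$ and $\Phi=+\infty$ otherwise. An energy is *frame-indifferent and isotropic* if

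$$L(Q_1FQ_2)=L(F)\qquad\text{for all }Q_1,Q_2\in O(n)\text{ with }\det(Q_1Q_2)=1 . \tag{7}$$

The schemes considered are defined in § 2. They include the usual schemes of order $\nu\ge2$ on quasi-uniform planar meshes and on regular grids in any dimension, and those of order $\nu\ge3$ on quasi-uniform meshes in space. We prove the following.

- An arbitrarily $C^1$-small change of $L_0$, preserving (7) and strict quasiconvexity, makes all componentwise schemes with given constants fail (Theorem 1).
- One such energy, with a stress-free reference state and infinite energy at zero volume, makes all these schemes fail, componentwise or not. Only the boundary values depend on the scheme (Theorem 2).
- On regular grids, a scheme that never fails for smooth quasiconvex Lagrangians has order at most one whenever $n,p\ge2$ (Theorem 3). Both the order and the range of dimensions are sharp (§ 8).

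The proof uses an integrand with a kink, which satisfies (4) on symmetric gradients, with equality for a smooth radial map that crosses the kink. If the ratio of the mesh size to the radius is $\tau$, every planar quadrature underestimates the energy of suitable translates of this map by at least about $\tau^{5/2}$. The discrete gradient is asymmetric by $\tau^2$, which at first sight is the larger effect. The main analytic step shows that an asymmetry $\varepsilon$ costs only about $\varepsilon^{4/3}$, and $\tau^{8/3}\ll\tau^{5/2}$.

Quadrature is well understood for linear problems [6], and high-order methods for convex energies are analyzed in [5]. For quasiconvex energies, convergence of discontinuous Galerkin methods is proved in [10]; the question here is what happens when the integral is replaced by a fixed quadrature rule. The kinked integrand and its quasiconvexity on symmetric matrices are due to Šverák [17] in the plane and to Faraco and Zhong [9] in general. Radial maps are known to give equality for related integrands [1]. Our lower bound for the quadrature error combines the Fourier method of discrepancy theory [13] with local smoothing for the wave equation [4, 11]. Frame indifference was recently achieved in a different counterexample, on rank-one convexity, in [7].

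Throughout, $|X|$ is the Euclidean norm of a matrix and $X:Y$ is the corresponding inner product. We write $\operatorname{sym}X$ and $\operatorname{skw}X$ for the symmetric and skew parts.

## 2. Discretization Scheme

**Definition 1.** A *scheme* assigns the following objects to each $h$ in a sequence tending to zero:

- finitely many nodes $x_k\in\overline\Omega$, with weights $\omega_k>0$ of sum $1$;
- a vector space $\mathcal Z_h$ and a linear sampling map $\mathbf P_h:C^\infty(\mathbb R^n;\mathbb R^p)\to\mathcal Z_h$;
- linear maps $A_k:\mathcal Z_h\to\mathbb R^{p\times n}$, and linear maps $B_k$ (possibly zero) from $\mathcal Z_h$ to a Euclidean space;
- for each $F_0$, a set of admissible $Z\in\mathcal Z_h$, representing (2).

The number $m_h$ is the infimum over admissible $Z$ of

$$I_h(Z)=\sum_k\omega_k\left(L(A_kZ)+|B_kZ|^2\right). \tag{8}$$

The maps $B_k$ allow for penalty terms.

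Let $d\in\{2,3\}$ with $d\le\min(n,p)$. We write $x'$ for the first $d$ coordinates of $x$, and $X'$ for the upper left $d\times d$ block of a matrix $X$.

**Definition 2.** A scheme is of *class $(d,K)$* if the following conditions hold for all small $h$.

**(S1) Consistency:** For a fixed integer $\nu$ with $d\le\nu\le K$, called the *order*, and all smooth $u$,

$$|A_k\mathbf P_hu-\nabla u(x_k)|+|B_k\mathbf P_hu|\ \le\ Kh^\nu\max_{|x-x_k|\le Kh}|\nabla^{\nu+1}u(x)| . \tag{9}$$

**(S2) Weights:** The nodes in any cube of side $h$ have total weight at most $Kh^n$.

**(S3) Nodes:** There are at most $Kh^{-d}$ distinct points among the $x_k'$.

**(S4) Boundary:** $\mathbf P_hu$ is admissible whenever $u(x)=F_0x$ outside $\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>Kh\}$.

The scheme is *componentwise* if the rows of $A_k\mathbf P_hu$ are obtained by applying one and the same linear map to the components of $u$.

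Condition (S1) is a local form of the consistency condition (37) of [12]. For $d=n$, condition (S3) only bounds the average number of nodes per cell. For $d<n$ it says that the nodes lie in columns. No stability is assumed.

**Example 1** (Finite elements). Take Lagrange elements of degree $\nu$ on shape-regular, quasi-uniform simplicial meshes, with any fixed positive quadrature rule. Let $\mathbf P_h$ be nodal interpolation. Then (9) is the standard interpolation estimate [6]. For some $K$, the scheme is of class $(2,K)$ if $n=2$ and $\nu\ge2$, and of class $(3,K)$ if $n=3$ and $\nu\ge3$.

**Example 2** (Regular grids). Divide $\Omega$ into equal cubes, and use the same nodes and weights in each. Then (S2) and (S3) hold with $d=2$ in every dimension. Difference formulas on a fixed stencil that are exact for quadratic polynomials satisfy (S1) with $\nu=2$, by Taylor's theorem.

## 3. An Inequality for Nearly Symmetric Gradients

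For symmetric $d\times d$ matrices $S$ put

$$\sigma(S)=\tfrac12\left((\operatorname{tr}S)^2-|S|^2\right),\qquad T(S)=(\operatorname{tr}S)I-S,\qquad\Gamma=\{S:\operatorname{tr}S\ge|S|\}.$$

Thus $T$ is the derivative of $\sigma$, and $\Gamma$ is a closed convex cone on whose boundary $\sigma=0$. Let $\Theta=\sigma$ on $\Gamma$ and $\Theta=0$ elsewhere. For an arbitrary $d\times d$ matrix $X$ put

$$G(X)=\Theta(I+\operatorname{sym}X)-\Theta(I).$$

For larger matrices, $G(X)$ means $G(X')$.

We have $\Theta(S)+\frac12|S|^2=\frac12\max(\operatorname{tr}S,|S|)^2\ge\frac12(\operatorname{tr}S)_+^2$. The last function is convex, and its tangent at a point $H\in\Gamma$ gives

$$\Theta(H+Y)\ \ge\ \sigma(H)+T(H):Y-\tfrac12|Y|^2\qquad(H\in\Gamma,\ Y=Y^T). \tag{10}$$

**Lemma 1.** *For every $R_0\ge1$ there is $C_1\ge d$ such that, for all $a\in(0,1]$ and all $\mathbb Z^d$-periodic Lipschitz maps $w:\mathbb R^d\to\mathbb R^d$,*

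$$\int G(\nabla w)+C_1a^{-21/20}\int\left(|\operatorname{skw}\nabla w|^2+(|\nabla w|-R_0)_+^2\right)\ \ge\ -C_1a^2 . \tag{11}$$

*The integrals are over the unit cube.*

*Proof.* By mollification we may take $w$ smooth. Denote the second integral by $\varepsilon^2$. Write $w=\nabla\varphi+r$, with $\varphi$ and $r$ periodic and $\operatorname{div}r=0$. Then

$$\|\nabla r\|_2^2=2\|\operatorname{skw}\nabla w\|_2^2\le2\varepsilon^2.$$

*Step 1: an envelope of $\varphi$.* Let $\mathcal S$ be the set of continuous periodic functions $\psi\le\varphi$ for which $(1+a)I+\nabla^2\psi$ takes values in $\Gamma$ in the sense of distributions. It contains the constant $\min\varphi$.

The cone $\Gamma$ contains the positive semidefinite matrices and lies in $\{\operatorname{tr}S\ge0\}$. It is therefore an intersection of half-spaces $\{B:S\ge0\}$ with $B$ positive definite. So the differential condition says that $\psi+\frac{1+a}2|x|^2$ is subharmonic for a family of elliptic operators with constant coefficients. This property is preserved by translations, averages, maxima, and suprema that are continuous.

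Let $\psi=\sup\mathcal S$. If $\psi_0\in\mathcal S$, then $\psi_0(\cdot+z)-\|\nabla\varphi\|_\infty|z|\in\mathcal S$. Hence $\psi$ is Lipschitz, and $\psi\in\mathcal S$. Likewise

$$\tfrac12\big(\psi(\cdot+z)+\psi(\cdot-z)\big)-\|\nabla^2\varphi\|_\infty|z|^2$$

belongs to $\mathcal S$, and so is at most $\psi$. Thus $\nabla^2\psi$ is bounded above. Its trace is bounded below, so $\psi\in W^{2,\infty}$.

Put $H=(1+a)I+\nabla^2\psi$ and $\mathcal C=\{\psi=\varphi\}$. Almost everywhere on $\mathcal C$ we have $\nabla^2\psi=\nabla^2\varphi$. We claim that $\sigma(H)=0$ almost everywhere off $\mathcal C$.

Otherwise there is a point $x_0\notin\mathcal C$ at which $\psi$ has a second-order Taylor polynomial $q$ and $H(x_0)$ is interior to $\Gamma$. Choose $\delta>0$ with $H(x_0)-2\delta I\in\Gamma$. For small $\varrho$, the function $q-\delta|x-x_0|^2+\delta\varrho^2/2$ is below $\varphi$ on the ball $|x-x_0|\le\varrho$. It is below $\psi$ near the boundary of this ball, and above $\psi$ at $x_0$. Taking its maximum with $\psi$ in the ball and in the periodic copies contradicts the maximality of $\psi$.

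*Step 2: the lower bound.* Integration by parts gives

$$\int\sigma(H)=(1+a)^2\sigma(I),\qquad\int\operatorname{tr}H=d(1+a),\qquad\operatorname{div}T(H)=0 .$$

On $\mathcal C$ we have $I+\operatorname{sym}\nabla w=H-aI+\operatorname{sym}\nabla r$. Apply (10) on $\mathcal C$, and use $\Theta\ge0$ elsewhere. Put

$$\eta=\int_{\mathcal C^c}\operatorname{tr}H\ge0,\qquad U=T(H)\mathbf 1_{\mathcal C}.$$

Since $T(H):I=(d-1)\operatorname{tr}H$, we get

$$\int\Theta(I+\operatorname{sym}\nabla w)\ge(1+a)^2\sigma(I)-a(d-1)\big(d(1+a)-\eta\big)+\int U:\nabla r-C(a^2+\varepsilon^2).$$

As $2\sigma(I)=d(d-1)$, this yields

$$\int G(\nabla w)\ \ge\ a\eta+\int U:\nabla r-C(a^2+\varepsilon^2). \tag{12}$$

*Step 3: the linear term.* Let $\mathcal P=\nabla\Delta^{-1}\operatorname{div}$ be the orthogonal projection onto periodic gradients, applied to each row. By the Calderón–Zygmund theorem [15], it is of weak type $(1,1)$ and bounded on $L^q$ for $1<q<\infty$.

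Since $\mathcal PT(H)=0$, we have $\mathcal PU=-\mathcal P(T(H)\mathbf 1_{\mathcal C^c})$. Also $|T(H)|\le C\operatorname{tr}H$ on $\Gamma$. Therefore $|\{|\mathcal PU|>\lambda\}|\le C\eta/\lambda$, and for every $M\ge1$

$$\int\min(|\mathcal PU|,M)^2\le C\eta M .$$

On the other hand, $|U|\le C(1+|\nabla w|+|\nabla r|)$. So $U=U_1+U_2$ with $\|U_1\|_\infty\le C$ and $\|U_2\|_2\le C\varepsilon$. Using $q=42$ for $U_1$, we obtain

$$\int(|\mathcal PU|-M)_+^2\le C(M^{-40}+\varepsilon^2).$$

Take $M=a^{-1/20}$. Then

$$\Big|\int U:\nabla r\Big|\le\|\mathcal PU\|_2\|\nabla r\|_2\le C\varepsilon\big(\sqrt{\eta M}+a+\varepsilon\big)\le a\eta+Ca^{-21/20}\varepsilon^2+Ca^2 .$$

Inserting this in (12) proves (11). □

The next lemma provides a map with $\int G(\nabla v)=0$ whose gradient crosses the kink of $G$.

**Lemma 2.** *There is a smooth radial function $\varphi$ on $\mathbb R^d$, supported in $|z|\le3$, such that*

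$$v=\nabla\varphi,\qquad f=G(\nabla v),\qquad\Sigma=T(I+\nabla v)\,\mathbf 1_{|z|>1}$$

*have the following properties.*

*(a) $\int f=0$, and $\operatorname{div}\Sigma=0$ in the sense of distributions.*

*(b) For all $d\times d$ matrices $e$ with $|e|\le1$,*

$$|G(\nabla v(z)+e)-f(z)-\Sigma(z):e|\le C|e|^2+C|e|\,\mathbf 1_{||z|-1|\le C|e|}.$$

*(c) For $|\xi|\ge1$ one has $\hat f(\xi)=\operatorname{Re}\big(m(|\xi|)e^{i|\xi|}\big)$. Here $|m^{(j)}(r)|\le Cr^{-(d+3)/2-j}$ for $0\le j\le d+1$, and $r^{(d+3)/2}m(r)$ has a nonzero limit as $r\to\infty$.*

*(d) $\int\Sigma\otimes\nabla^{d+1}v\,dz=0$.*

*Proof.* Choose a smooth function $\rho$ with

- $\rho(r)=-r$ near $0$, and $\rho<0$ on $(0,1)$;
- $\rho(1)=0$, and $\rho'>0$ on $[1,\infty)$;
- $\rho(r)=r$ for $r\ge3$.

Define $v$ by $z+v(z)=\rho(r)z/r$, where $r=|z|$. It is the gradient of a radial $\varphi$ with the required support. The matrix $S=I+\nabla v$ has the radial eigenvalue $\rho'$, and the eigenvalue $\rho/r$ with multiplicity $d-1$.

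The function $\operatorname{tr}S-|S|$ is negative for $r<1$, is positive for $r>1$, and has a simple zero at $r=1$. Thus adding $\operatorname{sym}e$ can move $S$ across $\partial\Gamma$ only if $|r-1|\le C|e|$. Since $\Theta$ is locally Lipschitz, this gives (b).

The identity

$$r^{d-1}\sigma(S)=\tfrac{d-1}2\,(r^{d-2}\rho^2)'$$

shows that $\int_{1<r<3}\sigma(S)=\int_{r<3}\sigma(I)$, that is, $\int f=0$. The field $T(S)$ is divergence free, and $T(S)z=(d-1)(\rho/r)z$ vanishes on the unit sphere. This proves (a).

Up to a function in $C_c^\infty$, the function $f$ equals $-\sigma(S)\mathbf 1_{r<1}$, and $\sigma(S)$ has a simple zero at $r=1$. For any $J$ we can therefore write

$$f=\sum_{j=1}^Jc_j(1-r^2)_+^j+f_J,\qquad c_1\ne0,\quad f_J\in C_c^J .$$

The Fourier transform of $(1-r^2)_+^j$ is a nonzero multiple of $|\xi|^{-d/2-j}J_{d/2+j}(|\xi|)$, see [16]. Taking $J$ large and using the asymptotic expansion of the Bessel functions gives (c).

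For $d=3$, the integrand in (d) is odd. For $d=2$ we adjust $\rho$. Put $q=\operatorname{tr}S=\rho'+\rho/r$. Then

$$\int(\operatorname{tr}\Sigma)\,\Delta^2\varphi=\int_{r>1}q\,\Delta q=-2\pi q(1)q'(1)-\int_{r>1}|\nabla q|^2 . \tag{13}$$

Add to $\rho$ the term $b\delta^2\chi((r-1)/\delta)$, where $\chi\in C_c^\infty(-1,1)$ equals $x^2/2$ near $0$. For bounded $b$ and small $\delta$, the conditions on $\rho$ persist. The value $q(1)>0$ is unchanged, $q'(1)$ changes by $b$, and the last integral in (13) changes by $O(\delta)$. By the intermediate value theorem we can make (13) vanish.

By radial symmetry,

$$\int\Sigma\,(\xi\cdot\nabla)^4\varphi\,dz=\alpha_1|\xi|^4I+\alpha_2|\xi|^2\,\xi\otimes\xi$$

for two constants $\alpha_1,\alpha_2$. The vanishing of (13) gives $2\alpha_1+\alpha_2=0$. By (a) we also have $\int\Sigma:\nabla^2\Delta\varphi=0$, which gives $4\alpha_1+5\alpha_2=0$. So both constants are zero, and (d) follows. □

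From now on $v$ is fixed, and $R_0=\max|\nabla v|+2$.

## 4. Construction of the Lagrangian

Let $p=n\ge d$ and $t>1$, and let $L_0$ be as in (6). Put

$$F_0=\operatorname{diag}(\underbrace{t,\dots,t}_{d},1,\dots,1). \tag{14}$$

Let $\mathcal O$ be the set of matrices $Q_1F_0Q_2$, with $Q_1,Q_2$ as in (7). For a small parameter $\tau>0$ define

$$a=\tau^{2d/3},\qquad\Lambda=C_1a^{-21/20}=C_1\tau^{-0.7d},\qquad\beta=\frac1{6\Lambda},\qquad s=\tau^{2d}.$$

Note that $a^2$ and $\Lambda s=\Lambda\tau^{2d}$ are both $O(\tau^{1.3d})$. In §§ 4–6, the constants $c,C>0$ may depend on $n,t,\Phi$ and $K$. They do not depend on $\tau$, on $h$, or on the particular scheme.

We also need the polynomial

$$\mathcal N(X)=\frac{2s\,F_0:X+\Phi'(t^d)\big(\det(F_0+sX)-t^d\big)}{\beta s^2}.$$

It is a null Lagrangian with $\mathcal N(0)=0$. On bounded sets its first derivatives are $O(\Lambda/s)$ and its higher derivatives are $O(\Lambda)$.

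**Lemma 3.** *For all small $\tau$ there is a Lagrangian $L$ satisfying (7) with the following properties.*

*(a) $L$ is the sum of $L_0$ and a nonnegative $C^\infty$ function that is supported within distance $Cs$ of $\mathcal O$ and has $C^1$ norm at most $Cs$.*

*(b) $L(F)-s|F|^2$ is quasiconvex.*

*(c) For $|X|\le R_0-1$,*

$$L(F_0+sX)-L(F_0)\le\beta s^2\big(G(X)+\mathcal N(X)+C\tau^{1.3d}\big)+s^2\big(|X|^2-|\operatorname{sym}X'|^2\big). \tag{15}$$

*Proof.* On $d\times d$ matrices put

$$g(X)=G(X)+\Lambda\left(|\operatorname{skw}X|^2+(|X|-R_0)_+^2\right),\qquad V(X)=\inf_{w\in W_0^{1,\infty}}\int_{(0,1)^d}g(X+\nabla w).$$

By Dacorogna's formula [8, Theorem 6.9], $V$ is the quasiconvex envelope of $g$. In particular it is quasiconvex and continuous. Lemma 1 and the bound $g\le d^2+3\Lambda|X|^2$ give

$$-\Theta(I)\le V\le g,\qquad V(0)\ge-C_1a^2,\qquad\beta V(X)\le1+\tfrac12|X|^2 . \tag{16}$$

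*Step 1: imposing the symmetries.* Define

$$P(F)=\max_{Q_1,Q_2}\Big\{|F|^2-s^2|Y|^2+\beta s^2V(Y')\Big\},\qquad Y=\frac{Q_1FQ_2-F_0}{s},$$

where $Q_1,Q_2$ range as in (7). The expression $|F|^2-s^2|Y|^2=2F_0:Q_1FQ_2-|F_0|^2$ is affine in $F$. The function $Y\mapsto V(Y')$ is quasiconvex by Fubini's theorem, and remains so after the substitution above. Hence $P$ is a maximum of quasiconvex functions, and is quasiconvex. It clearly satisfies (7). By (16),

$$|F|^2-|F-F_0|^2-Cs^2\ \le\ P(F)\ \le\ |F|^2-\tfrac12\operatorname{dist}(F,\mathcal O)^2+s^2, \tag{17}$$

$$P(F_0)\ \ge\ |F_0|^2-C_1\beta s^2a^2 . \tag{18}$$

Now let $F=F_0+sX$ with $|X|\le R_0-1$, and let $Y$ correspond to a maximizing pair. The lower bound in (17) and the last bound in (16) show that $|Y|\le C$.

The matrices $F_0+sX$ and $F_0+sY$ have the same singular values. Since $t>1$, the $d$ largest singular values of $F_0+sY$ are $t+s\lambda_i+O(s^2)$, where the $\lambda_i$ are the eigenvalues of $\operatorname{sym}Y'$. The same holds for $X$. So the eigenvalues of $\operatorname{sym}Y'$ and $\operatorname{sym}X'$ differ by $O(s)$, and

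$$G(Y)=G(X)+O(s),\qquad|\operatorname{sym}Y'|^2=|\operatorname{sym}X'|^2+O(s).$$

In particular $|\operatorname{sym}Y'|\le R_0$, so that $(|Y'|-R_0)_+\le|\operatorname{skw}Y'|$. Consequently

$$-|Y|^2+\beta g(Y')\le-|\operatorname{sym}Y'|^2-\tfrac23|\operatorname{skw}Y'|^2+\beta G(Y).$$

It follows that

$$P(F_0+sX)\le|F_0|^2+2s\,F_0:X+s^2\big(|X|^2-|\operatorname{sym}X'|^2\big)+\beta s^2G(X)+Cs^3 . \tag{19}$$

*Step 2: joining $P$ to $L_0$.* Let $\tilde P$ be the convolution of $P$ with a radial mollifier on $\mathbb R^{n\times n}$. Take its radius to be at most $s$, and so small that $|\tilde P-P|\le s^3$ for $|F-F_0|\le1$. Then $\tilde P$ is smooth and quasiconvex, and satisfies (7). So does

$$L_1(F)=\tilde P(F)+\Phi(t^d)+\Phi'(t^d)(\det F-t^d)+C_2s^2 .$$

By (17) and Taylor's theorem for $\Phi$, we can fix $C_2$ so that

$$s^2\le L_1-L_0\le Cs^2\qquad\text{for }|F-F_0|\le R_0s . \tag{20}$$

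By (17) and the convexity of $\Phi$, we have everywhere

$$L_1\le L_0+Cs^2-\tfrac14\operatorname{dist}(F,\mathcal O)^2 . \tag{21}$$

Let $\vartheta$ be a smooth convex function with $\vartheta(x)=\max(x,0)$ for $|x|\ge1$. Put

$$L_2=L_0+s^2\,\vartheta\!\left(\frac{L_1-L_0}{s^2}\right),\qquad L=(1-s)L_2+sL_0,$$

with $L_2=+\infty$ where $L_0=+\infty$. The expression for $L_2$ is convex and nondecreasing in the pair $(L_0,L_1)$. By Jensen's inequality, $L_2$ is quasiconvex. Hence so is $L-s|F|^2=(1-s)L_2+s\Phi(\det F)$, which proves (b).

By (20), $L=L_1+O(s^3)$ for $|F-F_0|\le R_0s$. Subtracting (18) from (19), and using $s^3=6\beta s^2\cdot\Lambda s$, gives (c).

By (21), the difference $L-L_0$ lies between $0$ and $Cs^2$, and vanishes at distance more than $Cs$ from $\mathcal O$. Near $\mathcal O$ the smooth quasiconvex function $L$ is convex in each matrix entry. Comparing its partial derivatives with difference quotients of steps $\pm s$ gives $|\nabla L-\nabla L_0|\le Cs$. This proves (a). □

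## 5. Energy of the Discretized Problem

We use the following local smoothing estimate. If $\hat g$ is supported in $1\le|\xi|\le\lambda$ and $\kappa>0$, then

$$\Big(\int_1^2\big\|e^{\pm iR\sqrt{-\Delta}}g\big\|_{L^4(\mathbb R^d)}^4\,dR\Big)^{1/4}\le C_\kappa\,\lambda^{(d-2)/4+\kappa}\,\|g\|_{L^4(\mathbb R^d)} . \tag{22}$$

For $d=2$ this is the theorem of Guth, Wang and Zhang [11]. For $d=3$ it follows from the decoupling theorem of Bourgain and Demeter [4]; see [3].

Norms of functions of $(y,R)$ are taken over $\mathbb R^d\times[1,2]$, and convolutions act on $y$. We write $\psi_\tau(y)=\tau^{-d}\psi(y/\tau)$.

**Lemma 4.** *Let $\mu$ be a positive measure on $\mathbb R^d$ of mass $N^d$, consisting of at most $K'(N/\tau)^d$ atoms. Suppose that every cube of side $\tau$ has measure at most $K'\tau^d$. Put*

$$E_0(y,R)=\int f\Big(\frac{\xi-y}R\Big)\,d\mu(\xi).$$

*Then there is a Schwartz function $\psi$, with $\hat\psi=0$ near the origin, such that for all small $\tau$*

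$$\|E_0*\psi_\tau\|_1\ \ge\ c\,\tau^{d+0.55}N^d .$$

*The function $\psi$, the constant $c$ and the threshold for $\tau$ depend only on $K'$.*

*Proof.* Choose $\chi$ with $\hat\chi\in C_c^\infty$ radial, $0\le\hat\chi\le1$, and $\hat\chi=1$ on the unit ball. Choose a Fejér-type kernel $\phi\ge0$ with $\phi(0)>0$ and $0\le\hat\phi\le\hat\chi^2$.

Let $b\ge1$, and let $\mu_i$ be the masses of the atoms. Plancherel's theorem, positivity, and the Cauchy–Schwarz inequality give

$$\|\mu*\chi_{\tau/b}\|_2^2\ge\iint\phi_{\tau/b}(\xi-\xi')\,d\mu\,d\mu\ge\phi(0)\Big(\frac b\tau\Big)^d\sum_i\mu_i^2\ge\frac{\phi(0)\,b^d}{K'}N^d .$$

By the bound on cubes, $\|\mu*\chi_\tau\|_\infty\le C$, and so $\|\mu*\chi_\tau\|_2^2\le CN^d$. Fix $b$ large, and put $\psi=\chi_{1/b}-\chi$ and $g=\mu*\psi_\tau$. Then $\hat g$ is supported in $1/\tau\le|\xi|\le C/\tau$. Since also $\|g\|_\infty\le C$ and $\|g\|_1\le CN^d$, we have

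$$\|g\|_2^2\ge N^d,\qquad\|g\|_4^4\le CN^d .$$

Let $D=E_0*\psi_\tau$. Its Fourier transform in $y$ is $R^d\hat f(R\xi)\hat g(\xi)$. By Lemma 2(c), $\int_1^2|\hat f(R\xi)|^2dR\ge c|\xi|^{-d-3}$ for large $|\xi|$. Hence

$$\|D\|_2\ge c\,\tau^{(d+3)/2}N^{d/2}.$$

Cut the symbol $m(R|\xi|)$ off smoothly to an annulus $|\xi|\asymp1/\tau$ containing the support of $\hat g$. By Lemma 2(c), the resulting kernel has $L^1$ norm at most $C\tau^{(d+3)/2}$, uniformly in $R$. So (22), with $\kappa=1/40$, gives

$$\|D\|_4\le C\,\tau^{(d+3)/2-(d-2)/4-1/40}N^{d/4}.$$

By Hölder's inequality,

$$\|D\|_1\ge\frac{\|D\|_2^3}{\|D\|_4^2}\ge c\,\tau^{d+1/2+1/20}N^d .\qquad□$$

Now fix a scheme of class $(d,K)$, and put

$$\ell=\frac h\tau,\qquad N=\frac1\ell,\qquad\xi_k=\frac{x_k'}\ell,\qquad\mu=N^d\sum_k\omega_k\delta_{\xi_k}.$$

By (S2) and (S3), Lemma 4 applies to $\mu$, with $K'$ depending only on $K$ and $n$.

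We pad $d$-vectors and $d\times d$ matrices with zeros when necessary. For $y\in\mathbb R^d$ and $R\in[1,2]$ define

$$w_{y,R}(x)=\ell R\,v\Big(\frac{x'/\ell-y}R\Big),\qquad z_k=\frac{\xi_k-y}R,$$

and write

$$X_k=A_k\mathbf P_hw_{y,R}=\nabla v(z_k)+e_k .$$

Let $\tau\le1/K$. Apply (S1) to $w_{y,R}$ and to its derivatives in $y$. It shows that $e_k$ is smooth in $y$, with

$$|\partial_y^\alpha e_k|\le C_\alpha\tau^d,\qquad|B_k\mathbf P_hw_{y,R}|\le C\tau^d . \tag{23}$$

It also shows that $X_k$, $e_k$ and $B_k\mathbf P_hw_{y,R}$ vanish when $|\xi_k-y|>7$.

In view of (15), the quantity to be made negative is

$$E(y,R)=N^d\sum_k\omega_k\big(G(X_k)+\mathcal N(X_k)\big).$$

**Lemma 5.** *Suppose that the scheme is componentwise, or that $\Phi'(t^d)=0$. Then for all small $\tau$ the negative part $E_-=\max(-E,0)$ satisfies*

$$\|E_-\|_1\ \ge\ c\,\tau^{d+0.55}N^d . \tag{24}$$

*Proof.* By Lemma 2(b) and (23),

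$$G(X_k)=f(z_k)+\Sigma(z_k):e_k+r_k,\qquad\int|r_k|\,dy\le C\tau^{2d}. \tag{25}$$

*Step 1: $E$ has small mean.* We have $\int f=0$ and $\int\mathcal N(\nabla v)\,dz=0$. Expanding $\mathcal N$ to first order and using (25), we get

$$\int\big(G(X_k)+\mathcal N(X_k)\big)\,dy=\int S(z_k):e_k\,dy+O(\Lambda\tau^{2d}), \tag{26}$$

where $S=\Sigma+\nabla\mathcal N(\nabla v)$.

By (S1), the map $\mathcal D_ku=A_k\mathbf P_hu-\nabla u(x_k)$ is linear and continuous for the $C^{\nu+1}$ norm near $x_k$. It therefore commutes with integration in $y$. Substituting $y=\xi_k-Rz$ gives

$$\int S(z_k):e_k\,dy=\sum_{i,j}(\mathcal D_ku^{ij})_{ij}, \tag{27}$$

where the vector fields $u^{ij}$ are

$$u^{ij}(x)=\ell R^{d+1}\gamma^{ij}\Big(\frac{x'-x_k'}{\ell R}\Big),\qquad\gamma^{ij}(\zeta)=\int S_{ij}(z)\,v(z+\zeta)\,dz .$$

Suppose first that the scheme is componentwise. Then (27) depends linearly on the scalar functions $\sum_i(\gamma^{ij})_i$. The field $S$ is a combination of $\Sigma$, $F_0$ and the cofactor matrix of $F_0+s\nabla v$. So it is block diagonal, and its upper block is symmetric and divergence free. Hence for every $j$

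$$\sum_i(\gamma^{ij})_i(\zeta)=\int\sum_{i\le d}S_{ij}(z)\,\partial_i\varphi(z+\zeta)\,dz=0,$$

and (27) vanishes.

Suppose instead that $\Phi'(t^d)=0$. Then $S-\Sigma$ is constant. It contributes nothing to $\gamma^{ij}$, because $\int v=0$. So the $\gamma^{ij}$ are fixed smooth functions. If $\nu\ge d+1$, then (S1) bounds (27) by $C\tau^{d+1}$. If $\nu=d$, then $\nabla^{d+1}\gamma^{ij}(0)=0$ by Lemma 2(d). Thus $|\nabla^{d+1}\gamma^{ij}|\le C\tau$ for $|\zeta|\le K\tau$, and (S1) gives the same bound.

Since $d+1\ge1.3d$, in all cases

$$\Big|\int_1^2\!\!\int E\,dy\,dR\Big|\le C\tau^{1.3d}N^d . \tag{28}$$

*Step 2: $E$ has large norm.* Convolve $E$ with the function $\psi_\tau$ of Lemma 4. The terms $f(z_k)$ in (25) sum to $E_0$. For each $k$ and $R$, the other terms are bounded in $L^1(dy)$ as follows.

- The function $y\mapsto\Sigma(z_k):e_k$ has total variation at most $C\tau^d$. Since $\int\psi=0$, its convolution with $\psi_\tau$ has norm at most $C\tau^{d+1}$.
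- The convolution of $r_k$ has norm at most $C\tau^{2d}$.
- The function $y\mapsto\mathcal N(X_k)$ is smooth and supported in a ball of radius $7$. Each of its derivatives is $O(\Lambda/s)=O(\tau^{-2.7d})$. All moments of $\psi$ vanish, so the convolution has norm $O(\tau^j)$ for every $j$.

Consequently, for small $\tau$,

$$\|\psi\|_1\|E\|_1\ge\|E_0*\psi_\tau\|_1-C\tau^{d+1}N^d\ge c\,\tau^{d+0.55}N^d . \tag{29}$$

Finally, $2\|E_-\|_1=\|E\|_1-\iint E$. Since $1.3d>d+0.55$ for $d=2,3$, the estimates (28) and (29) give (24). □

## 6. Nonconvergence of the Direct Method

**Theorem 1** (Nonconvergence Theorem). *Let $d\in\{2,3\}$ and $p=n\ge d$. Let $L_0$ be as in (6), and let $F_0$ be as in (14) with $t>1$. For every $K$ and every $\epsilon>0$ there is a frame-indifferent, isotropic Lagrangian $L$ with the following properties.*

*(a) $L$ is the sum of $L_0$ and a nonnegative $C^\infty$ function that is supported within distance $\epsilon$ of $\mathcal O$ and has $C^1$ norm less than $\epsilon$.*

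*(b) $L(F)-s|F|^2$ is quasiconvex for some $s>0$. In particular, $F_0x$ is the unique solution of (1)–(2).*

*(c) There is $\delta>0$ such that every componentwise scheme of class $(d,K)$ satisfies*

$$\limsup_{h\to0}m_h\le L(F_0)-\delta .$$

*If $\Phi'(t^d)=0$, then (c) holds for all schemes of class $(d,K)$.*

*Proof.* Take $L$ from Lemma 3. Properties (a) and (b) hold once $\tau$ is small. To prove (c), we keep $\tau$ fixed and let $h\to0$, so that $N\to\infty$.

The function $E$ is bounded independently of $h$, and vanishes for $y\notin[-7,N+7]^d$. The centers $y\notin[8,N-8]^d$ therefore contribute only $O(N^{d-1})$ to (24). Average the remaining contribution over $R$ and over the translates of the lattice $20\mathbb Z^d$. For small $h$ we obtain a radius $R$, and a subset $\mathcal Y\subset[8,N-8]^d$ of one such translate, with

$$\sum_{y\in\mathcal Y}E(y,R)\le-c\,\tau^{d+0.55}N^d,\qquad|\mathcal Y|\le N^d . \tag{30}$$

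Here only the centers at which $E<0$ have been kept.

Define

$$u(x)=F_0x+s\,\theta(x)\sum_{y\in\mathcal Y}w_{y,R}(x).$$

If $n=d$, take $\theta=1$. If $n>d$, let $\theta$ be a smooth function of the last $n-d$ coordinates. Require it to vanish outside $[2\ell,1-2\ell]^{n-d}$, to equal $1$ on $[3\ell,1-3\ell]^{n-d}$, and to have derivatives of order $j$ bounded by $C_j\ell^{-j}$. By (S4), $\mathbf P_hu$ is admissible.

By (S1), $A_k\mathbf P_hu=F_0+O(s)$ and $B_k\mathbf P_hu=O(s)$ at all nodes. The nodes affected by $\theta$ have total weight $O(\ell)$, by (S2). So the cutoff changes $I_h$ by $o(1)$ as $h\to0$, and we may compute with $\theta=1$.

Each $\xi_k$ is within distance $7$ of at most one $y\in\mathcal Y$. If there is no such $y$, the node contributes exactly $\omega_kL(F_0)$ to (8). If there is one, then $A_k\mathbf P_hu=F_0+sX_k$ with $|X_k|\le R_0-1$. As $\nabla v$ is a symmetric $d\times d$ block, (23) gives

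$$s^2\big(|X_k|^2-|\operatorname{sym}X_k'|^2\big)+|B_k\mathbf P_hu|^2\le Cs^2\tau^{2d}\le C\beta s^2\tau^{1.3d}.$$

The nodes belonging to one center have total weight at most $CN^{-d}$. Summing (15) and using (30), we find

$$I_h(\mathbf P_hu)-L(F_0)\le\frac{\beta s^2}{N^d}\sum_{y\in\mathcal Y}\big(E(y,R)+C\tau^{1.3d}\big)+o(1)\le\beta s^2\big(-c\,\tau^{d+0.55}+C\tau^{1.3d}\big)+o(1).$$

For small $\tau$ the last bracket is negative, and it is the same for all the schemes considered. This proves (c). □

The discrete gradients of this competitor stay within $Cs$ of $F_0$. Thus the failure has nothing to do with inverted elements or with the growth of $L$ at infinity.

## 7. Generalizations

The Lagrangian of Theorem 1 depends on the scheme only through $d$ and $K$. This makes it possible to treat all schemes at once.

**Theorem 2** (One energy for all schemes). *For every $n\ge2$ there is a frame-indifferent, isotropic, strictly quasiconvex $L:\mathbb R^{n\times n}\to[0,+\infty]$ with the following properties.*

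*(a) $L$ is $C^\infty$ on $\{\det F>0\}$ and infinite elsewhere. It tends to infinity as $\det F\to0$, and it vanishes exactly on $SO(n)$.*

*(b) Every scheme of class $(d,K)$, with $d\in\{2,3\}$ and $d\le n$, fails for $L$ at the matrix (14) for every integer $t\ge\max(K,3)$.*

*Proof.* Let $\zeta$ be smooth and nonincreasing, equal to $1$ on $(0,2]$ and to $0$ on $[3,\infty)$. Define $\Phi$ on $(0,\infty)$ by

$$\Phi(1)=-n,\qquad\Phi'(\delta)=-2\zeta(\delta)/\delta,$$

and put $\Phi=+\infty$ elsewhere. Then $\Phi$ is convex and $\Phi(\delta)\ge-n-2\log\delta$. In terms of the singular values,

$$L_0(F)\ge\sum_i(\lambda_i^2-1-2\log\lambda_i).$$

So $L_0$ is nonnegative and has the properties in (a).

For each permitted $d$ and each integer $t\ge3$, let $L^{d,t}$ be given by Theorem 1 with $K=t$ and $\epsilon=1/4$. Here $\Phi'(t^d)=0$. The corresponding sets $\mathcal O$ are at distance at least $1$ from one another, from $SO(n)$, and from $\{\det F\le0\}$. Hence the nonnegative perturbations of $L_0$ have disjoint, locally finite supports. Therefore

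$$L=\sup_{d,t}L^{d,t}$$

satisfies (a) and (7). At each $F$ the supremum is attained by one of the strictly quasiconvex functions $L^{d,t}$, so $L$ is strictly quasiconvex.

A scheme of class $(d,K)$ is also of class $(d,t)$ for $t\ge K$. In the proof of Theorem 1 we may take $\tau$ so small that the discrete gradients of the competitor stay within $1/4$ of $F_0$. There $L=L^{d,t}$, and (b) follows. □

Without the symmetries (7), the numbers of dependent and independent variables need not agree.

**Theorem 3** (Order barrier). *Let $n,p\ge2$, and let $K$ be given. There is a smooth $L:\mathbb R^{p\times n}\to[0,\infty)$ such that $L(F)-|F|^2$ is bounded, $L(F)-s|F|^2$ is quasiconvex for some $s>0$, and all schemes of class $(2,K)$ fail for $L$ at one and the same matrix $F_0$.*

*Proof.* Apply Lemma 3 on $2\times2$ matrices with $\Phi\equiv0$ and $t=2$, and call the result $L^*$. Put

$$L(F)=L^*(F')+|F|^2-|F'|^2 .$$

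Let $F_0$ have upper left block $2I$ and all other entries zero. Then $L$ has the stated regularity and convexity properties. It satisfies (15) for $p\times n$ matrices $X$, with $\mathcal N$ linear. When $\mathcal N$ is linear, the proofs of Lemma 5 and Theorem 1(c) make no use of $p=n$. They give the assertion for small $\tau$. □

## 8. Examples and Limitations

The following examples show that the order and the dimensions in Theorem 3 cannot be lowered.

**Example 3** (Order one). For continuous piecewise linear elements, the one-point rule evaluates (1) exactly. By (4), $m_h=L(F_0)$ for every quasiconvex $L$. This scheme satisfies (9) with $\nu=1$ and never fails.

**Example 4** (Polyconvex energies). Take the elements of Example 1, with a positive rule that is exact to degree $n(\nu-1)$. Each minor of the discrete gradient is then integrated exactly, so its weighted mean is the corresponding minor of $F_0$. If $L$ is polyconvex, that is, a convex function of the minors [2], Jensen's inequality gives $m_h=L(F_0)$.

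For $\min(n,p)=1$, finite quasiconvex functions are convex, so there is no order barrier. For $p=n\ge2$, these schemes are exact on (1)–(2) for the neo-Hookean energy. Yet those covered by Definition 2 fail for arbitrarily $C^1$-small isotropic quasiconvex perturbations of it.

The results have three limitations.

1. Schemes of order exactly two on unstructured three-dimensional meshes are not covered, nor are fully unstructured meshes in higher dimensions.
2. The theorems concern the global minimum of the discretized problem. They do not exclude that a Newton iteration, started close to the solution, finds an accurate discrete stationary point.
3. The parameter $\tau$ must be very small, and no useful numerical lower bound on the gap in (5) is claimed.
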